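# Size of the smallest tree with a given eigenvalue, and heights of delta peaks

Claude

*Autonomous unpublished manuscript*

## Abstract

The order $d$ of a tree eigenvalue $\lambda$ is the number of nodes of the smallest tree whose adjacency matrix has eigenvalue $\lambda$. For $\lambda\ne0$, let $H$ be the largest of three numbers: the degree of $\lambda$, the largest modulus of a conjugate, and the inverse of the smallest modulus of a conjugate. We prove that $H\le d\le(2H)^C$, with $C$ an absolute constant. This is a polynomial form of Salez's theorem that every totally real algebraic integer is a tree eigenvalue. For general graphs we obtain a polynomial bound in the first two numbers alone, which is false for trees. Finally, in the spectral density of large random labeled trees, the delta peak at $\lambda$ has height between $e^{-O(d\log d)}$ and $O(e^{-cd^{1/3}})$, with absolute constants.

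## 1 Introduction

The spectral density of a large random labeled tree has a delta peak at each eigenvalue of a finite tree. To classify these peaks, [Golinelli, 2003] introduced the *order* $d(\lambda)$, the size of the smallest tree with eigenvalue $\lambda$, and found numerically that the peaks decrease exponentially with the order. That article notes that the algebraic degree of $\lambda$ is at most its order. It also asks how the order could be found without listing all the smaller trees.

We ask the converse question. Can an eigenvalue be arithmetically simple and still need a huge tree? If so, for what reasons?

The set of tree eigenvalues is known. Every totally real algebraic integer is an eigenvalue of a graph [Estes, 1992], and even of a tree [Salez, 2015]; see [Li, So and Gutman, 2016] for several eigenvalues at once. Salez states no bound on the size. His proof clears denominators by repeating subtrees, and the numbers of copies can be exponentially large in the degree. The order reappears as the "tree-complexity" in [Salez, 2020], whose formula for the atoms bounds the height of the peak at $\lambda$ by $1/d(\lambda)$. We know of no earlier polynomial bound on the size, for trees or for graphs.

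For a totally real algebraic integer $\lambda\neq0$, put
$$H(\lambda)=\max\Big(\deg\lambda,\ \max_{\lambda'}|\lambda'|,\ \max_{\lambda'}\frac1{|\lambda'|}\Big),$$
where $\lambda'$ runs over the conjugates of $\lambda$. Each of these three quantities can force the tree to be large. Our main result is that, up to a power, nothing else does.

**Theorem 1.** *There is an absolute constant $C$ such that every non-zero totally real algebraic integer $\lambda$ satisfies*
$$H(\lambda)\le d(\lambda)\le\big(2H(\lambda)\big)^C .$$

Thus conjugates may be exponentially close to one another, or to $1$ or $\sqrt2$, at a polynomial price. Only the point $0$ is special, and only for trees.

**Corollary 2.** *Let $R\ge1$ be an integer. A totally real algebraic integer of degree $D$ with all conjugates in $[-R,R]$ is an eigenvalue of a connected graph on $(2DR)^{O(1)}$ nodes.*

Indeed, the conjugates of $\lambda+R+1$ lie in $[1,2R+1]$. Apply Theorem 1 to this number, and take the Cartesian product of the tree with the star with $(R+1)^2$ leaves, which has eigenvalue $-(R+1)$.

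Let $h(\lambda)$ be the height of the delta peak at $\lambda$, defined precisely in Sect. 5.

**Theorem 3.** *There are absolute constants $c,C>0$ such that every eigenvalue $\lambda\ne0$ of order $d$ satisfies*
$$\frac{e^{-(2d+1)}}{(2d)!}\le h(\lambda)\le C\,e^{-c\,d^{1/3}} .$$
*Hence, for large $H(\lambda)$, the number $\log\log(1/h(\lambda))$ lies between two positive constant multiples of $\log H(\lambda)$.*

We use the setting of [Salez, 2015], where a forest is represented by an element of $\mathbb Q(\lambda^2)$, but not the theorem proved there. The difficulty is that each tree added to improve an approximation brings a new denominator, so a good approximation does not become an equality. We overcome this by using one tree with many different roots. All these rooted trees share a denominator, and they are numerous enough to form a numeration system with small digits.

Sect. 2 contains the definitions and the lower bound of Theorem 1. Approximate solutions are built in Sect. 3 and made exact in Sect. 4. The peaks are studied in Sect. 5. Appendix A shows that, with bounded conjugates, the order can be exponential in the degree, and at least quadratic even when the conjugates stay away from $0$. Appendix B proves an estimate needed in Sect. 5.

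## 2 Definitions and generalities

### 2.1 The three obstructions

Let $A$ be the adjacency matrix of a tree on $d$ nodes with eigenvalue $\lambda\ne0$. Every conjugate $\lambda'$ is also an eigenvalue, so $\deg\lambda\le d$ and $|\lambda'|\le d$.

The bound $|\lambda'|\ge1/d$ follows by a classical argument (compare [Godsil, 1985]). The non-zero terms of a minor of $A$ correspond to the perfect matchings of a subgraph of the bipartite double cover. This cover is a forest, so there is at most one such term, and every minor is $0$ or $\pm1$.

Let $2\nu$ be the rank of $A$, and let $A'$ be an invertible principal submatrix of size $2\nu$. The entries of $A'^{-1}$ are $0$ or $\pm1$, so the eigenvalues of $A'$ have modulus at least $1/d$. Both $A$ and $A'$ have exactly $\nu$ positive eigenvalues, since their spectra are symmetric. By interlacing, those of $A$ are at least $1/d$. This proves $H(\lambda)\le d(\lambda)$.

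### 2.2 Arithmetic notation

Until the end of Sect. 4, we fix a totally real algebraic integer $\lambda\ne0$ and put
$$\zeta=\lambda^2,\quad K=\mathbb Q(\zeta),\quad \mathcal O=\mathbb Z[\zeta],\quad r=[K:\mathbb Q],\quad Q=\lceil H(\lambda)^2\rceil+10 .$$
An element $\xi\in K$ is identified with the vector $(\xi^{(1)},\dots,\xi^{(r)})\in\mathbb R^r$ of its conjugates. Products, absolute values and inequalities are understood coordinate by coordinate. We write $\|\xi\|=\max_s|\xi^{(s)}|$ and $\|\xi\|_1=\sum_s|\xi^{(s)}|$. Thus
$$Q\ge11,\qquad r\le Q,\qquad 1/Q\le\zeta\le Q .$$
Every $O(1)$ denotes an absolute constant. We need three elementary facts.

* **(A1)** For $s\ne t$, we have $|\zeta^{(s)}-\zeta^{(t)}|\ge Q^{-Q^2}$.
* **(A2)** Each $X\in\mathcal O$ is an integer polynomial in $Q+3-\zeta$ of degree less than $r$, with coefficients of modulus at most $\|X\|\exp(Q^{O(1)})$.
* **(A3)** For each $\tau\in\mathbb R^r$ there is $\omega\in\mathcal O$ with $\|\tau-\omega\|\le Q^Q$.

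The Vandermonde determinant of the $\zeta^{(s)}$ has modulus at least $1$, because its square is a non-zero integer. This gives (A1), and (A2) by Cramer's rule. For (A3), round the coordinates of $\tau$ in the basis $1,\zeta,\dots,\zeta^{r-1}$.

### 2.3 Values and costs

For a tree with root $o$, let $g(x)=\big((x-A)^{-1}\big)_{oo}$. If $g_1,\dots,g_j$ are the functions of the subtrees rooted at the children of $o$, then
$$g(x)=\frac1{x-g_1(x)-\dots-g_j(x)} . \tag{1}$$
The function $g$ is odd, so $xg(x)=F(x^2)$ for a rational function $F$. When $F$ has no pole at $\zeta$, we call $F(\zeta)\in K$ the *value* of the rooted tree.

The value of a forest of such trees is the sum of their values. The *cost* of $z\in K$ is the least number of nodes of a forest of value $z$, or $\infty$ if there is none. The cost is subadditive. A single node has value $1$, so an integer $j\ge0$ costs at most $j$.

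Join a new root to all the roots of a forest of value $\zeta$. By Eq. (1), the new function $g$ has a pole at $\lambda$. Therefore
$$d(\lambda)\le\operatorname{cost}(\zeta)+1, \tag{2}$$
and our aim is to prove $\operatorname{cost}(\zeta)\le Q^{O(1)}$.

For a tree on $N$ nodes, Cramer's rule and Gauss's lemma show that $F$ is a quotient of coprime monic integer polynomials. The denominator has degree at most $N$ and its roots lie in $[0,N]$. Multiplying the denominators gives:

* **(A4)** For a forest on $N$ nodes whose trees have values, there is a non-zero $q\in\mathcal O$ with $\|q\|\le(Q+N)^N$ such that all these values lie in $q^{-1}\mathcal O$.

The star with $100Q^2$ leaves, rooted at its center, has value $-\sigma$, where
$$\sigma=\frac{\zeta}{100Q^2-\zeta},\qquad \frac1{100Q^3}\le\sigma\le\frac1{99Q} . \tag{3}$$
Note that $\sigma^{(s)}$ increases with $\zeta^{(s)}$.

### 2.4 Trees with potentials

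The next lemma is a variant of the bipartite reduction and the decorated trees in Appendices A and B of [Golinelli, 2003].

**Lemma 4.** *Let $S$ be a tree with adjacency matrix $A_S$. For each node $u$, let $w_u\in K$ have finite cost, and define the* potential
$$y_u=w_u+\deg u+1-\zeta .$$
*Suppose that $\operatorname{diag}(y_u)-A_S$ has an inverse $G$. Then for each node $u$, both $-\zeta G_{uu}$ and $1-G_{uu}$ cost at most $\sum_v(\operatorname{cost}(w_v)+3)$.*

*Proof.* Subdivide each edge of $S$ once. To each original node $u$, attach one leaf and the roots of a cheapest forest of value $w_u$. Regard $w_u$, $y_u$ and $G$ as rational functions of $x^2$; they are regular at $x^2=\zeta$.

Eliminate all the new nodes from $x-A$ by a Schur complement. A subdividing node contributes $-1/x$ to the four entries indexed by its two neighbors. The leaf and the forest at $u$ contribute $-(1+w_u)/x$ to the diagonal. The result is $-\big(\operatorname{diag}(y_u)+A_S\big)/x$.

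As $S$ is bipartite, the sign of $A_S$ does not affect the diagonal of the inverse. With the root at $u$ we thus get $g=-xG_{uu}$. With the root at the leaf of $u$ we get $g=1/x+(-xG_{uu})/x^2$. Multiply by $x$. ∎

A linear tree on $l$ nodes with constant potential $y$ has determinant $U_l(y)$, where $U_{-1}=0$, $U_0=1$ and $U_{l+1}=yU_l-U_{l-1}$. For $l\ge0$, induction gives
$$U_l^2-U_{l-1}U_{l+1}=1,\qquad |y|-1\le\Big|\frac{U_{l+1}(y)}{U_l(y)}\Big|\le|y|\quad\text{for real }|y|\ge2, \tag{4}$$
and $U_l(y)>0$ for $y\ge2$.

## 3 Approximate values of forests

We show that any vector of $\mathbb R^r$ of moderate size can be approximated with exponential precision at polynomial cost. We first separate the conjugates, and then correct the coordinates one at a time.

### 3.1 Separation of the conjugates

**Lemma 5.** *There is $w\in K$ with $\operatorname{cost}(w),\|w\|\le Q^{O(1)}$ such that $\eta=w-\zeta$ satisfies $\eta\le-10$ and $|\eta^{(s)}-\eta^{(t)}|\ge20Q$ for all $s\ne t$.*

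*Proof.* First fix a pair with $\zeta^{(s)}<\zeta^{(t)}$. We look for an element $z_{st}$, of cost and norm $Q^{O(1)}$, whose coordinates $s$ and $t$ differ by at least $1$.

Start from $z=0$, and suppose that the current $z$ satisfies $0\le z^{(t)}\le z^{(s)}\le5$. For an integer $i\ge0$, put
$$p=\zeta-1-Q-z+i\sigma .$$
For $i=0$ we have $-Q-6\le p^{(s)}<0$. By Eq. (3), at least $8Q$ values of $i$, all at most $Q^{O(1)}$, give $p^{(s)}\in[1/4,1/3]$. In each coordinate, at most one value of $i$ violates $|p|\ge\sigma/2$. So we can choose $i$ with $p^{(s)}\in[1/4,1/3]$ and $|p|\ge\sigma/2$ in all coordinates.

The next element is $z'=1+1/p$. It satisfies $\|z'\|\le1+200Q^3$. Lemma 4, applied to one node with $w_u=z+Q-i\sigma$, gives $\operatorname{cost}(z')\le\operatorname{cost}(z)+Q^{O(1)}$. Moreover
$$p^{(t)}-p^{(s)}\ge(\zeta^{(t)}-\zeta^{(s)})+(z^{(s)}-z^{(t)})>0 .$$
Hence $z'^{(s)}\in[4,5]$ and $1<z'^{(t)}<z'^{(s)}$.

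If $p^{(t)}\ge1/2$, then $z'^{(t)}\le3$ and we stop with $z_{st}=z'$. Otherwise $z'^{(s)}-z'^{(t)}\ge6(p^{(t)}-p^{(s)})$, and we continue. After $j$ steps of the second kind, the gap is at least $6^j(\zeta^{(t)}-\zeta^{(s)})$ and at most $4$. By (A1), the process stops within $Q^{O(1)}$ steps.

Now take
$$w=40Q\sum_{\text{pairs}}a_{st}z_{st}-N\sigma,\qquad a_{st}\in\{1,\dots,r^2\},$$
where the integer $N\le Q^{O(1)}$ is large enough that $w\le-10$ for all choices of the $a_{st}$. When the other coefficients are fixed, at most one value of $a_{st}$ gives $|\eta^{(s)}-\eta^{(t)}|<20Q$. A uniform random choice therefore fails with probability at most $\binom r2/r^2<1$. ∎

### 3.2 Approximation with a fixed denominator

It matters below that the denominator $q$ does not depend on the target $\tau$.

**Proposition 6.** *For each integer $J\ge1$ there is a non-zero $q\in\mathcal O$, with $\|q\|\le\exp((QJ)^{O(1)})$, which has the following property. For every $\tau\in\mathbb R^r$ there is $z\in q^{-1}\mathcal O$ with*
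$$\|z-\tau\|\le Q\,4^{-J},\qquad \operatorname{cost}(z)\le(QJ)^{O(1)}(1+\|\tau\|).$$

*Proof.* For each $s$, let $y=\eta+j$, where the integer $j$ is chosen so that $3\le y^{(s)}<4$. Then $13\le j\le Q^{O(1)}$. In every other coordinate, $|y|$ and $|y-7|$ are at least $19Q$. Put
$$b_s=\frac1{y-7},\qquad c_{s,l}=\frac{U_{l-1}(y)}{U_l(y)}\quad(0\le l\le J+1).$$
Apply Lemma 4 to one node with potential $y-7$, and to the end of a linear tree with potential $y$. It shows that $-\zeta b_s$ and $-\zeta c_{s,l}$ cost at most $(QJ)^{O(1)}$. Fact (A4) gives a common denominator $q$ for all these values. It remains to approximate $-\tau/\zeta$ within $4^{-J}$ by a sum of at most $(QJ)^{O(1)}(1+\|\tau\|)$ vectors $b_s$ and $c_{s,l}$.

For $0\le l\le J$, put $e_{s,l}=c_{s,l+1}-c_{s,l}=1/(U_l(y)U_{l+1}(y))$. By Eq. (4),
$$\tfrac14\le e_{s,0}^{(s)}\le\tfrac13,\qquad \tfrac1{16}\le e_{s,l+1}^{(s)}/e_{s,l}^{(s)}\le\tfrac14,\qquad -\tfrac13\le b_s^{(s)}\le-\tfrac14 .$$
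If $e$ is $b_s$ or $\pm e_{s,l}$, Eq. (4) also gives $|e^{(t)}|\le\frac{4}{18Q}|e^{(s)}|$ for $t\ne s$. Consequently, for $\xi\in\mathbb R^r$,
$$\|\xi-e\|_1\le\|\xi\|_1-\tfrac12|e^{(s)}|\quad\text{whenever } e^{(s)} \text{ lies between } 0 \text{ and } \xi^{(s)}. \tag{5}$$

Begin with a stock of $100Q^2J$ copies of each $c_{s,l}$. Let $\xi$ be $-\tau/\zeta$ minus the current sum. Initially $\|\xi\|_1\le Q^2\|\tau\|+(QJ)^{O(1)}$. At each step, choose $s$ with $|\xi^{(s)}|=\|\xi\|$.

*First phase.* While $\|\xi\|>1$, add $c_{s,1}=e_{s,0}$ or $b_s$ to the sum, according to the sign of $\xi^{(s)}$. By Eq. (5), each step lowers $\|\xi\|_1$ by at least $1/8$. At the end $\|\xi\|_1\le r$.

*Second phase.* While $\|\xi\|>4^{-J}$, take the least $l$ with $e_{s,l}^{(s)}\le|\xi^{(s)}|$; such an $l\le J$ exists. Add $\pm e_{s,l}$ to the sum, with the sign of $\xi^{(s)}$. We have $e_{s,l}^{(s)}\ge\|\xi\|_1/(16r)$, by minimality if $l\ge1$, and because $\|\xi\|_1\le r$ if $l=0$. So $\|\xi\|_1$ is multiplied by at most $1-1/(32r)$.

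The second phase thus has at most $1+32r\log(r4^J)\le100Q^2J$ steps. Each step removes at most one vector from the stock and adds at most one. All multiplicities therefore stay non-negative, and their total is as required. ∎

## 4 Exact values of forests

### 4.1 Expansions with small digits

From now on,
$$y=Q+3-\zeta,\qquad y'=y+8,\qquad P_{uv}=U_u(y)^2\,U_v(y')^2\in\mathcal O,\qquad \Theta_l=P_{ll}.$$
We have $3\le y\le y'\le2Q$. Hence $\Theta_0=1$ and $1\le\Theta_{l+1}/\Theta_l\le(2Q)^4$.

The relation between $y$ and $y'$ gives a carry rule with one dominant coefficient. Rules of this kind are familiar in redundant numeration systems [Frougny, Pelantová and Svobodová, 2011].

**Proposition 7.** *There is an integer $1\le m\le Q^{O(1)}$ such that, for every $k>m$, each $X\in\mathcal O$ with $|X|\le\Theta_{k-m}$ can be written*
$$X=\sum_{0\le u,v<k}(\alpha_{uv}+\beta_{uv}\zeta)P_{uv},\qquad \alpha_{uv},\beta_{uv}\in\mathbb Z,\quad|\alpha_{uv}|,|\beta_{uv}|\le mk .$$

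*Proof.* We first expand $X$ with large digits. For $l=k-m,\dots,1$ in turn, use (A3) to choose $X_l\in\mathcal O$ within $Q^Q$ of the current remainder divided by $\Theta_l$, and subtract $X_l\Theta_l$. The new remainder has modulus at most $Q^Q\Theta_l\le Q^Q(2Q)^4\Theta_{l-1}$. Let $X_0\in\mathcal O$ be the last remainder. Then
$$X=\sum_{l=0}^{k-m}X_l\Theta_l,\qquad \|X_l\|\le2Q^Q(2Q)^4 .$$
By (A2), $X_l$ is a polynomial in $y$. Separate its even and odd parts, and replace one factor $y$ in the odd part by $Q+3-\zeta$. This gives $X_l=f_l(y^2)+\zeta\tilde f_l(y^2)$, with integer polynomials of degree less than $r$ and coefficients of modulus at most $\exp(Q^{O(1)})$.

Call a formal integer combination of the $P_{uv}$ an *expression*. Its *weight* is the sum of the moduli of its coefficients. Squaring $yU_u=U_{u+1}+U_{u-1}$ and using Eq. (4) gives
$$y^2P_{uv}=P_{u+1,v}+2P_{uv}+P_{u-1,v}-2P_{0v},$$
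with $P_{-1,v}=0$, and similarly for $y'^2$. So multiplication by $y^2$ or $y'^2$ multiplies the weight by at most $6$ and raises the largest index by at most $1$. In particular, $f_l(y^2)\Theta_l$ and $\tilde f_l(y^2)\Theta_l$ have expressions of weight at most $\exp(Q^{O(1)})$, with indices at most $l+r$.

We now reduce the digits. From $y'-y=8$ we get
$$4096=128\,(y^2+y'^2)-(y'^2-y^2)^2 .$$
Thus $4096P_{uv}$ has an expression of weight at most $128\cdot12+12^2=1680$, with indices raised by at most $2$.

Given an expression, divide each coefficient by $4096$, rounding the quotient toward zero. Set the remainders aside, and rewrite the multiples of $4096$ by this rule. The rewritten part has at most half the original weight. Repeat with that part.

After $Q^{O(1)}$ rounds nothing is left. The remainders add up to an expression whose coefficients have modulus at most $m$ and whose indices are less than $l+m$, for some $m\le Q^{O(1)}$ depending only on $Q$. Summing over the at most $k$ values of $l$ finishes the proof. ∎

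### 4.2 One tree with many roots

Let $k>m$. Consider the linear tree $\Pi$ on $2k$ nodes, labeled in order
$$0,\,1,\dots,\,k-1,\ (k-1)',\dots,\,1',\,0' .$$
Put the potential $y$ on the unprimed nodes and $y'$ on the primed ones. Let $W\in\mathcal O$ be the determinant of the corresponding matrix, and $G$ its inverse. All entries of $WG$ lie in $\mathcal O$.

In every real embedding the eigenvalues of this matrix are at least $1$, so the entries of $G$ have modulus at most $1$. The pivots of Gaussian elimination are at least $2$, and $W=U_k(y)U_k(y')-U_{k-1}(y)U_{k-1}(y')$. With Cramer's rule, this gives
$$W\ge4^k,\qquad W^2\le\Theta_k,\qquad (G_{u,v'})^2=P_{uv}/W^2 . \tag{6}$$

Put $M=mk$ and $\varepsilon=(2Q)^{-4m}$. With sums over $0\le u,v<k$, define
$$\Omega=Q+k+1-\zeta-\sum_vG_{v'v'},$$
$$B=2Mk\sum_u\big(1-(1+\zeta)G_{uu}\big),\qquad E=M(1+\zeta)\sum_{u,v}\frac{P_{uv}}{W^2}.$$
Then
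$$W\Omega,\ WB,\ W^2E\in\mathcal O,\qquad \Omega\ge1,\qquad E\ge(2Q)^{-4},\qquad \|\Omega\|,\|B\|,\|E\|\le(Qk)^{O(1)} . \tag{7}$$
The lower bound on $E$ comes from the term $u=v=k-1$.

**Lemma 8.** *Let $z\ne-\Omega$ have finite cost, and let $X\in\mathcal O$ satisfy $\|X/W^2\|\le\varepsilon$. Then*
$$\operatorname{cost}\Big(B-\frac{E+X/W^2}{z+\Omega}\Big)\le(Qk)^{O(1)}(1+\operatorname{cost}(z)).$$

*Proof.* Take $k$ copies of $\Pi$, numbered $v=0,\dots,k-1$. Join a new node $o$ to the node $v'$ of copy $v$, for every $v$. Keep the potentials $y$ and $y'$ on the copies. Their nodes have degree at most $3$, so the corresponding $w_u$ in Lemma 4 are integers between $0$ and $2Q$. At $o$ take $w_o=z+Q$.

The Schur complement at $o$ is $z+\Omega\ne0$. So the matrix of this tree is invertible. By Eq. (6), the diagonal entry of its inverse at the node $u$ of copy $v$ is
$$\Gamma_{uv}=G_{uu}+\frac{P_{uv}}{W^2(z+\Omega)} .$$

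Since $|X|\le\varepsilon\Theta_k\le\Theta_{k-m}$, Proposition 7 provides digits $\alpha_{uv},\beta_{uv}$ of modulus at most $M$. Consider
$$\sum_{u,v}\Big[(M+\alpha_{uv})(1-\Gamma_{uv})+(M-\alpha_{uv})(1-G_{uu})+(M+\beta_{uv})(-\zeta\Gamma_{uv})+(M-\beta_{uv})(-\zeta G_{uu})\Big].$$
All the multiplicities are non-negative. So this is a sum of $4Mk^2$ values given by Lemma 4, each of cost at most $\operatorname{cost}(z)+(Qk)^{O(1)}$. Expanding it gives the element in the statement. ∎

### 4.3 End of the proof of Theorem 1

We use Lemma 8 twice: once with $z=0$, and once with $z$ given by Proposition 6. The integers $J$ and $k$ will be fixed at the end.

Choose an integer $0\le N\le(Qk)^{O(1)}$ such that
$$Y=N+2B-\zeta-E/\Omega\ \ge1 .$$
Apply Proposition 6 to the target $\tau=E/Y-\Omega$. It gives $z\in q^{-1}\mathcal O$, of cost at most $(QJk)^{O(1)}$, with $\|z-\tau\|\le Q4^{-J}$. The denominator $q$ does not depend on $k$.

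By (A3), choose $\omega\in\mathcal O$ within $Q^Q$ of $YW/q$, and put $Y^*=q\omega/W$. Then
$$\|Y-Y^*\|\le Q^Q\|q\|\,4^{-k}.$$
Define
$$X=W^2\,\Omega\,(Y-Y^*),\qquad X'=W^2\big((z+\Omega)Y^*-E\big).$$
Provided $z+\Omega\neq0$, these definitions give the exact identity
$$\zeta=N+\Big(B-\frac{E+X/W^2}{\Omega}\Big)+\Big(B-\frac{E+X'/W^2}{z+\Omega}\Big). \tag{8}$$
Indeed, the two fractions equal $E/\Omega+Y-Y^*$ and $Y^*$.

It remains to check the hypotheses of Lemma 8. Both $X$ and $X'$ lie in $\mathcal O$ by Eq. (7), because
$$X=(W\Omega)\big(W(N+2B-\zeta)-q\omega\big)-W^2E,$$
$$X'=\big((qz)W+q(W\Omega)\big)\,\omega-W^2E .$$
Next, since $(\tau+\Omega)Y=E$, we have
$$X'/W^2=(z+\Omega)(Y^*-Y)+(z-\tau)Y,\qquad z+\Omega=E/Y+(z-\tau).$$
Here $Y$ and $E/Y$ lie between $(Qk)^{-O(1)}$ and $(Qk)^{O(1)}$. So there is an absolute constant $C_0$ such that the three conditions $\|X/W^2\|\le\varepsilon$, $\|X'/W^2\|\le\varepsilon$ and $z+\Omega\ne0$ all follow from
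$$(Qk)^{C_0}\big(4^{-J}+Q^Q\|q\|\,4^{-k}\big)\le(2Q)^{-4m}. \tag{9}$$

Let $C_1\ge2$ be an absolute integer constant with $m\le Q^{C_1}$ and $\|q\|\le\exp((QJ)^{C_1})$. Take $k=4(QJ)^{C_1}$. Then $k>m$ and
$$Q^Q\|q\|4^{-k}\le e^{k/2}4^{-k}\le2^{-k}\le4^{-J}.$$
Finally take $J=Q^{C_2}$, with $C_2\geq 1$ an integer. The logarithm of the left side of Eq. (9) is at most $O(C_2\log Q)-Q^{C_2}\log4$. That of the right side is at least $-4Q^{C_1}\log(2Q)$. So Eq. (9) holds for all $Q\ge11$ once $C_2$ is a large enough absolute constant.

Now $J$, $k$, $N$ and $\operatorname{cost}(z)$ are all at most $Q^{O(1)}$. By Eq. (8) and Lemma 8, $\operatorname{cost}(\zeta)\le Q^{O(1)}$. With Eq. (2), this proves Theorem 1. ∎

## 5 Heights of the delta peaks

Take a uniform labeled tree on $n$ nodes, with a uniform root. We use two published facts.

* The multiplicity of $\lambda$, divided by $n$, converges in probability to a constant [Bhamidi, Evans and Sen, 2012, Theorem 4.1(b)]. This constant is the height $h(\lambda)$.
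* Let $\mathcal T$ be the Galton–Watson tree with Poisson offspring of mean $1$. For each finite rooted tree $T$, the fraction of nodes whose subtree of descendants is isomorphic to $T$ converges in probability to $\mathbb P(\mathcal T\simeq T)$ [Grimmett, 1980; Bhamidi, Evans and Sen, 2012, Proposition 3.6].

Here $\mathbb P(\mathcal T\simeq T)=e^{-|T|}/|\mathrm{Aut}\,T|$. Since $\mathcal T$ is almost surely finite, the second fact extends to any set of finite rooted trees. We fix $\lambda\neq0$ of order $d$ and prove Theorem 3.

### 5.1 Lower bound

This is the duplication argument of [Golinelli, 2003]. Take two copies of a tree on $d$ nodes with eigenvalue $\lambda$, and join a new root to the same node in each copy. An eigenvector on one copy and its opposite on the other form an eigenvector which vanishes at the root.

Distinct subtrees of descendants with this shape are disjoint, and each supports an eigenvector of the whole tree. The shape has $2d+1$ nodes and at most $(2d)!$ automorphisms. Hence $h(\lambda)\ge e^{-(2d+1)}/(2d)!$.

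### 5.2 Upper bound

For a node $v$ of a finite rooted tree, let $g_v(x)$ be the function of its subtree of descendants. Put $\gamma_v=g_v(\lambda)\in\mathbb Q(\lambda)\cup\{\infty\}$. The characteristic polynomial of the tree is $\prod_v1/g_v(x)$, and each $g_v$ has only simple poles. So the multiplicity of $\lambda$ is at most the number of nodes with $\gamma_v=\infty$. If $o$ is the root of $\mathcal T$, it follows that
$$h(\lambda)\le\mathbb P(\gamma_o=\infty).$$

Residues are positive, so poles cannot cancel in the sum in Eq. (1). Thus $\gamma_v=0$ as soon as a child of $v$ has $\gamma=\infty$.

Suppose that $\gamma_o=\infty$. Let $S$ be the connected component of $o$ among the nodes with $\gamma_v\ne0$. All children of nodes of $S$ have finite $\gamma$, and those outside $S$ have $\gamma=0$. Define $\psi_o=1$, and $\psi_v=\gamma_v\psi_{\text{parent}(v)}$ on the rest of $S$. By Eq. (1), $\psi$ is an eigenvector of $S$ with eigenvalue $\lambda$. Hence $|S|\ge d$.

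For any integer $\ell\ge1$, one of two events must then occur.

*(i) The tree $\mathcal T$ has at least $d$ nodes at depth less than $\ell$.* Let $Z_j$ be the number of nodes at depth less than $j$. Put $\theta=1/(4\ell^2)$ and $\phi_j=\log\mathbb E\,e^{\theta Z_j}$. Then $\phi_0=0$ and $\phi_{j+1}=\theta+e^{\phi_j}-1$. Since $e^x-1\le x+x^2$ on $[0,1]$, induction gives $\phi_j\le2j\theta$ for $j\le\ell$. So this event has probability at most $2e^{-d/(4\ell^2)}$.

*(ii) The subtree $S$ contains a descending path $o=v_0,\dots,v_\ell$.* Let $V_i$ be the sum of the $\gamma$ over the children of $v_i$ other than $v_{i+1}$. Then $V_0,\dots,V_{\ell-1}$ are finite and
$$\Phi_0\circ\dots\circ\Phi_{\ell-1}(\gamma_{v_\ell})=\infty,\qquad \Phi_i(x)=\frac1{\lambda-V_i-x}. \tag{10}$$
By the Mecke formula for Poisson offspring, the expected number of paths with these two properties equals their probability in the following model. The variable $\gamma_{v_\ell}$ has the law of $\gamma_o$, each $V_i$ is a sum of a Poisson$(1)$ number of independent copies of $\gamma_o$, and all these variables are independent.

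Separate the children which are leaves. This gives $V_i=(N_i+N_i')/\lambda+V_i'$, where $N_i$ and $N_i'$ are Poisson of mean $1/(2e)$, and $N_i,N_i',V_i'$ are independent. Condition on $\gamma_{v_\ell}$ and on the $V_i'$, which we may assume finite.

Möbius maps permute $\mathbb Q(\lambda)\cup\{\infty\}$, so they act as unitary operators on the square-summable functions on this set. Let $\mathsf I$, $\mathsf T$ and $\mathsf S_i$ be the operators of $x\mapsto-1/x$, $x\mapsto x+1/\lambda$ and $x\mapsto x+V_i'-\lambda$. Put $\mathsf P=\mathbb E\,\mathsf T^{N_0}$.

The conditional mean of the operator of $\Phi_i$ is $\mathsf I\,\mathsf P\,\mathsf S_i\,\mathsf P$. The conditional probability of Eq. (10) is a matrix entry of the product of these $\ell$ operators. It is therefore at most $\|\mathsf{PIP}\|^{\ell-1}$, in operator norm. Appendix B shows that $\|\mathsf{PIP}\|\le\kappa$ for an absolute constant $\kappa<1$.

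Altogether,
$$h(\lambda)\le2e^{-d/(4\ell^2)}+\kappa^{\ell-1}.$$
The choice $\ell=\lceil d^{1/3}\rceil$ gives the upper bound of Theorem 3. Its last assertion follows from Theorem 1. ∎

## 6 Conclusion

We have compared the order of a non-zero tree eigenvalue with its arithmetic, and obtained the following.

* Up to a fixed power, the order is the largest of the degree, the largest modulus of a conjugate, and the inverse of the smallest modulus of a conjugate.
* For general graphs, the first two quantities suffice.
* The delta peak at an eigenvalue of order $d$ has height between $e^{-O(d\log d)}$ and $O(e^{-cd^{1/3}})$. So the logarithm of its inverse height is also determined, up to a fixed power, by the same three quantities.

Two gaps remain. Our exponent $C$ is effective but large, and we have not optimized it; Appendix A shows only that $C\ge2$. Also, our bound on the heights is a stretched exponential. The plain exponential decay observed in [Golinelli, 2003] is not proved here.

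## Appendix A. Eigenvalues of large order

*The order can be exponential in the degree.* Consider the weighted adjacency matrix of a linear tree on $2j$ nodes, with edge weights $1,2,1,\dots,2,1$. Its eigenvalues are totally real algebraic integers of degree at most $2j$, with all conjugates in $[-3,3]$.

Its bipartite block is bidiagonal, with $1$ on the diagonal and $2$ next to it. The inverse of this block has an entry $\pm2^{j-1}$. So the smallest positive eigenvalue is at most $2^{1-j}$, and by Sect. 2.1 its order is at least $2^{j-1}$. Thus Corollary 2 is false for trees.

*The order can be at least quadratic in the degree, with all conjugates in $[1,33]$.* We use the construction of [Robinson, 1962]. For $j\ge1$, let $T_j$ be the monic integer polynomial with $T_j(16\cos\varphi)=2\cdot8^j\cos j\varphi$. It satisfies $T_j\equiv x^j\pmod 4$. Consider
$$f=T_D+2+4\sum_{j=1}^{D-1}a_jT_j,\qquad a_j\in\mathbb Z,\quad0\le a_j\le8^{D-j-1}/D .$$
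On $[-16,16]$ we have $|f-T_D|\le2+8^D<2\cdot8^D$. So $f$ alternates in sign at the $D+1$ points $16\cos(i\pi/D)$, and all its roots lie in $[-16,16]$. It is irreducible by Eisenstein's criterion, since $f\equiv x^D+2\pmod4$.

The polynomials $f(x-17)$ are thus at least $8^{D^2/2-O(D\log D)}$ distinct irreducible polynomials with roots in $[1,33]$. The trees on at most $d$ nodes have at most $d\,4^d$ eigenvalues in total. Hence one of these roots has order at least $(3/4-o(1))D^2$. For $D\ge33$, this root has $H=D$.

## Appendix B. A uniform contraction

We prove that $\|\mathsf{PIP}\|\le\kappa<1$, uniformly in $\lambda$. The argument is a standard form of the link between non-amenability and spectral gaps, which goes back to [Kesten, 1959]. In this appendix, $\|\cdot\|$ is the Hilbert space norm.

First, there are an absolute value on $\mathbb Q(\lambda)$ and an integer $a\in\{1,5\}$ such that the translates of the closed unit ball $\mathcal B$ by $0$, $a/\lambda$ and $2a/\lambda$ are disjoint.

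* If $2/\lambda$ is not an algebraic integer, take a non-archimedean absolute value with $|2/\lambda|>1$. Then $|1/\lambda|>1$ as well, and $a=1$ works.
* Otherwise the field norm of $2/\lambda$ is a non-zero integer. So $|1/\lambda|\ge1/2$ in some real embedding, and $a=5$ works.

Let $f$ be a unit vector. Comparing the sums of $|f|^2$ over the three translates gives
$$\sum_{x\in\mathcal B}|f(x)|^2\le\tfrac13+O(\|\mathsf Tf-f\|). \tag{11}$$
If $p_i$ are the Poisson probabilities of mean $1/(2e)$, we also have
$$1-\|\mathsf Pf\|^2=\sum_{i<j}p_ip_j\|\mathsf T^if-\mathsf T^jf\|^2\ge p_0p_1\|\mathsf Tf-f\|^2 . \tag{12}$$

Suppose now that $\|\mathsf{PIP}f\|\ge1-\delta$, with $0<\delta<1$. Then $\|\mathsf Pf\|\ge1-\delta$, and Eq. (12) gives $\|\mathsf Tf-f\|=O(\delta^{1/2})$. Hence $\|\mathsf Pf-f\|=O(\delta^{1/2})$, and so $\|\mathsf{PI}f\|\ge1-O(\delta^{1/2})$. Eq. (12), applied to $\mathsf If$, gives $\|\mathsf{TI}f-\mathsf If\|=O(\delta^{1/4})$.

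The ball $\mathcal B$ and its image under $x\mapsto-1/x$ cover $\mathbb Q(\lambda)\cup\{\infty\}$. Applying Eq. (11) to $f$ and to $\mathsf If$, we get $1\le2/3+O(\delta^{1/4})$. All the constants are absolute, so $\delta$ is bounded below by an absolute positive constant. ∎
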